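# A short proof of two-step superlinear convergence for the Huber approximation of the non-linear ℓ₁ problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pınar and Hartmann (2006) adapted a penalty method of Gould (1989) to the Huber approximation of the non-linear ℓ₁ problem. Their main result says that each reduction of the smoothing parameter eventually costs one extrapolation and at most one full Newton step, and that the iterates converge at least as fast as the parameter. We give a short, self-contained proof under their hypotheses: bounded iterates, strict complementarity, a non-singular second-order condition, three times differentiable residuals, and parameters that decrease at least linearly with $\mu_k^2/\mu_{k+1}\to0$. Convergence of the entire sequence, which they assume in addition, follows from the proof.

*Keywords:* Non-linear ℓ₁ estimation; Huber function; Extrapolation; Newton's method; Superlinear convergence

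## 1. Introduction

This paper concerns the rate of convergence of a smoothing algorithm for minimizing

$$f(x)=\sum_{i=1}^m|c_i(x)|,\tag{1}$$

where the residuals $c_i:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. Following Tishler and Zang (1982) and Yang (1995), Pınar and Hartmann (2006), cited below as PH, replace the absolute value by the function of Huber (1981) with a threshold $\mu$. They minimize the smoothed function inexactly, reduce $\mu$, and extrapolate to a new starting point. Under assumptions A1–A7, recalled in Section 3, their main result (Theorem 6 and Corollary 2 of PH) states that at most one Newton step is eventually needed after each extrapolation, and that the iterates inherit the rate of the thresholds.

The difficulty is that the Hessian of the smoothed function may grow like $1/\mu$, while the region in which its formula stays the same shrinks like $\mu$. Earlier treatments of such ill-conditioning fall into three groups.

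1. *Direct asymptotic estimates.* Gould (1986) computes Newton directions for penalty functions from a well-conditioned augmented system, and Gould (1989) proves two-step superlinear convergence of the quadratic penalty method. PH follow this route. For the descent test and the unit step they refer to Theorem 5.8 of Gould (1989), which rests on two further technical lemmas.
2. *Trajectory arguments.* Benchakroun et al. (1993, 1995) and Dussault (1995) obtain two-step rates for penalty methods by extrapolating along the differentiable trajectory of minimizers of Fiacco and McCormick (1968).
3. *Subspace decompositions.* For the logarithmic barrier, Wright (2001) splits the gradient and Hessian along the active constraint gradients and their null space. He shows that Newton's method is already fast within $O(\mu^\sigma)$ of the minimizer, for $1<\sigma<2$.

Our proof is organized around one fact: on a ball of radius $O(\mu_k^2)$ about the extrapolated point, the Hessian, however large, is constant up to $o(1)$. The Newton step stays in such a ball, so it behaves as it would on a convex quadratic. This has several consequences.

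- The two line search conditions and the stopping test are read off from a single formula, (20) below.
- No trajectory, implicit function theorem, subspace decomposition or pseudo-inverse is needed. Apart from elementary linear algebra, we use compactness and the fundamental theorem of calculus.
- The active set at the new threshold is identified by the computation that controls the Hessian.
- Under A1–A7, convergence of the entire sequence is a conclusion and no longer a hypothesis.

The closest earlier work is that of Gould (1989) and Dussault (1995), and the orders of magnitude obtained below are those of Gould and PH. The augmented system and the freedom to shift its multiplier are standard devices of that literature. Acceptance of the unit step through a nearly exact quadratic model goes back to Dennis and Moré (1977). We claim no priority for these ingredients. The contribution is the short, complete argument assembled from them.

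Section 2 recalls the algorithm and Section 3 contains the proofs. Section 4 compares the statements with those of PH.

## 2. The algorithm

For $\mu>0$ let

$$\Phi_\mu(x)=\sum_{i=1}^m\phi_\mu(c_i(x)),\qquad 
\phi_\mu(t)=\begin{cases}t^2/(2\mu),&|t|\le\mu,\\ |t|-\mu/2,&|t|>\mu.\end{cases}\tag{2}$$

The multiplier estimates $u_i(x,\mu)=\phi_\mu'(c_i(x))$ lie in $[-1,1]$. They equal $c_i(x)/\mu$ on the active set $S=S(x,\mu)=\{i:|c_i(x)|\le\mu\}$ and $\operatorname{sgn}c_i(x)$ elsewhere, and

$$\nabla\Phi_\mu(x)=\sum_{i=1}^m u_i(x,\mu)\nabla c_i(x).\tag{3}$$

Write $c_S=(c_i)_{i\in S}$, let $J_S$ be its Jacobian, and put

$$\bar K(x,\mu)=\begin{bmatrix}\sum_{i=1}^m u_i(x,\mu)\nabla^2c_i(x)&J_S(x)^T\\ J_S(x)&-\mu I\end{bmatrix}.\tag{4}$$

A symmetric matrix satisfies the *second-order condition* if it has $n$ positive eigenvalues and all its other eigenvalues are negative. A point $x^*$ is a *KKT point* with multiplier $u^*\in[-1,1]^m$ if

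$$\sum_{i=1}^m u_i^*\nabla c_i(x^*)=0,\qquad u_i^*=\operatorname{sgn}c_i(x^*)\ \text{ whenever }c_i(x^*)\ne0.\tag{5}$$

All norms are Euclidean.

**Algorithm** (Pınar and Hartmann)

**Step 0.** Choose a starting point, positive constants $\gamma,\tau,\epsilon,\mu_0$, and $0<\beta_1<1/2$, $\beta_1<\beta_2<1$. Set $k=0$.

**Step 1.** *Inner iteration.* Let $\mu=\mu_k$ and let $x$ be the current starting point.

*Step 1.1.* Put $g=\nabla\Phi_\mu(x)$. Set $x_k=x$ and go to Step 2 if
$$\|g\|\le\gamma\mu.\tag{6}$$

*Step 1.2.* Choose a direction $p$ with
$$-g^Tp\ge\epsilon\mu\|g\|\,\|p\|.\tag{7}$$
When $\bar K(x,\mu)$ satisfies the second-order condition, use the Newton direction, given by
$$\bar K(x,\mu)\begin{pmatrix}p\\ r\end{pmatrix}=-\begin{pmatrix}g\\0\end{pmatrix}.\tag{8}$$

*Step 1.3.* Find $\alpha>0$, trying $\alpha=1$ first for a Newton direction, such that
$$\Phi_\mu(x+\alpha p)\le\Phi_\mu(x)+\beta_1\alpha\,g^Tp,\tag{9}$$
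$$\nabla\Phi_\mu(x+\alpha p)^Tp\ge\beta_2\,g^Tp.\tag{10}$$

*Step 1.4.* Replace $x$ by $x+\alpha p$ and return to Step 1.1.

**Step 2.** Choose $0<\mu_{k+1}<\mu_k$.

**Step 3.** *Extrapolation.* If $\bar K(x_k,\mu_k)$ satisfies the second-order condition, take $S=S(x_k,\mu_k)$, solve
$$\bar K(x_k,\mu_k)\begin{pmatrix}d\\ e\end{pmatrix}=-\begin{pmatrix}\nabla\Phi_{\mu_k}(x_k)\\ c_S(x_k)-\mu_{k+1}u_S(x_k,\mu_k)\end{pmatrix},\tag{11}$$
and put $y_k=x_k+d$. The next starting point is $y_k$ if this point is defined and
$$\|\nabla\Phi_{\mu_{k+1}}(y_k)\|\le\max\{\tau,\|\nabla\Phi_{\mu_{k+1}}(x_k)\|\},\tag{12}$$
and it is $x_k$ otherwise. Increase $k$ by one and return to Step 1.

**Remark 1.** Our $x_k$ and $y_k$ are the points $x^{*(k)}$ and $x_a^{*(k)}$ of PH. Their description of the algorithm speaks of $m$ negative eigenvalues. This must be read as the number of active indices, as it is in their assumption A4.

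**Remark 2.** As in the analysis of PH, the outer termination test is switched off and we study an infinite sequence $\{x_k\}$. The choice of direction when the second-order condition fails plays no part below.

## 3. Convergence and rate of convergence

We first locate $x_k$ relative to a limit point, and then follow the algorithm from $x_k$ to $x_{k+1}$. The assumptions are numbered as in PH. Put $u_k=u(x_k,\mu_k)$.

**A1** The iterates are bounded.

**A2** $\mu_k\to0$.

**A3** Every limit point $(x^*,u^*)$ of $\{(x_k,u_k)\}$ has $|u_i^*|<1$ whenever $c_i(x^*)=0$.

Fix a subsequence $\mathcal K$ along which $x_k\to x^*$. Let $A=\{i:c_i(x^*)=0\}$, which may be empty, and write $J=J_A$. For $i\notin A$ let $s_i=\operatorname{sgn}c_i(x^*)$, and put $h=\sum_{i\notin A}s_ic_i$. For $z=(x,\lambda)\in\mathbb R^n\times\mathbb R^{A}$ and $t\ge0$ define

$$F_t(z)=\begin{pmatrix}\nabla h(x)+J(x)^T\lambda\\ c_A(x)-t\lambda\end{pmatrix},\qquad 
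K(z,t)=F_t'(z)=\begin{bmatrix}G(z)&J(x)^T\\ J(x)&-tI\end{bmatrix},\tag{13}$$

where $G(z)=\nabla^2h(x)+\sum_{i\in A}\lambda_i\nabla^2c_i(x)$. By the fundamental theorem of calculus,

$$F_t(z')-F_t(z)=M(z'-z),\quad\text{where $M$ is the mean of $K(\cdot,t)$ over the segment }[z,z'].\tag{14}$$

Call $(x,t)$ *identified* if $|c_i(x)|<t$ for $i\in A$ and $s_ic_i(x)>t$ for $i\notin A$. Near such an $x$, the function $\Phi_t$ differs from $h+\|c_A\|^2/(2t)$ by a constant. Hence, with $z=(x,c_A(x)/t)$,

$$F_t(z)=\begin{pmatrix}\nabla\Phi_t(x)\\0\end{pmatrix},\qquad \bar K(x,t)=K(z,t),\qquad \nabla^2\Phi_t(x)=G(z)+\frac{J(x)^TJ(x)}{t}.\tag{15}$$

**Theorem 1.** *Assume A1–A3. Then $x^*$ is a KKT point. If $J(x^*)$ has full row rank, then the multiplier $u^*$ is unique, $(x_k,\mu_k)$ is identified for large $k\in\mathcal K$, and $\lambda_k:=c_A(x_k)/\mu_k$ tends to $\lambda^*:=u_A^*$ along $\mathcal K$.*

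**Proof.** The vectors $u_k$ lie in $[-1,1]^m$. By (3) and (6), each of their limit points along $\mathcal K$ satisfies (5). With full rank, (5) has only one solution, so $u_k\to u^*$ along $\mathcal K$.

For $i\in A$ and large $k\in\mathcal K$, A3 gives $|u_{k,i}|<1$. This means that $|c_i(x_k)|<\mu_k$ and $u_{k,i}=\lambda_{k,i}$. For $i\notin A$, the number $s_ic_i(x_k)$ has a positive limit, so it eventually exceeds $\mu_k$. □

PH deduce full rank from strict complementarity. This is valid if strictness is required of *every* multiplier at $x^*$: a non-zero null vector of $J(x^*)^T$ would allow us to move $\lambda^*$ until some component first reached $\pm1$. The rate results do not depend on this reading, because the next assumption also implies full rank.

**A4** At every limit point $(x^*,u^*)$ of $\{(x_k,u_k)\}$, the matrix $K^*=K(z^*,0)$, where $z^*=(x^*,u_A^*)$, satisfies the second-order condition.

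Indeed, $J(x^*)^Tv=0$ gives $K^*(0,v)=0$, and hence $v=0$. We shall also use repeatedly that symmetric matrices tending to $K^*$ eventually satisfy the second-order condition and have uniformly bounded inverses.

**Theorem 2.** *Assume A1–A4 and put $z_k=(x_k,\lambda_k)$. Along $\mathcal K$ one has $z_k=z^*+O(\mu_k)$. In particular, $c_A(x_k)=\mu_k\lambda^*+O(\mu_k^2)$.*

**Proof.** By (6) and (15), $F_{\mu_k}(z_k)=O(\mu_k)$. By (5), $F_{\mu_k}(z^*)=(0,-\mu_k\lambda^*)$. Thus (14) gives $M(z_k-z^*)=O(\mu_k)$, and $M\to K^*$ by Theorem 1. □

The remaining assumptions are as follows.

**A5** The functions $c_i$ are three times differentiable.

**A6** $\limsup_{k\to\infty}\mu_{k+1}/\mu_k<1$.

**A7** $\mu_k^2/\mu_{k+1}\to0$.

PH include a boundedness requirement in A5, which we do not need. We use only that the Hessians are differentiable at $x^*$, so that for $z$ near $z^*$

$$K(z,t)=K^*+O(\|z-z^*\|+t).\tag{16}$$

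We can now prove the main result.

**Theorem 3.** *Assume A1–A5 and A7. For all sufficiently large $k$ the following hold.*

(a) *The point $y_k$ is defined and starts the next inner iteration.*

(b) *The matrix $\bar K(y_k,\mu_{k+1})$ satisfies the second-order condition. The Newton direction $p_k$ at $y_k$ satisfies (7), and $\alpha=1$ satisfies (9) and (10).*

(c) *$\nabla\Phi_{\mu_{k+1}}(y_k+p_k)=O(\mu_k^4/\mu_{k+1})=o(\mu_{k+1})$, so $y_k+p_k$ passes the test (6).*

*Consequently $x_{k+1}$ is either $y_k$ or $y_k+p_k$. Moreover, $x_{k+1}-x_k=O(\mu_k)$.*

**Proof.** It suffices to argue along a subsequence $\mathcal K$ as above. Indeed, if an assertion failed infinitely often, or the ratio in an $O$-bound tended to infinity along some indices, A1 would give a convergent subsequence among those indices. Write

$$\mu=\mu_k,\qquad \nu=\mu_{k+1},\qquad \rho=\mu^2/\nu,$$

and drop the index from $y_k$ and $p_k$. Note that $\mu<\rho$ and $\rho\to0$.

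*1. The extrapolation.* By Theorem 1 and (15), the matrix in (11) is $K(z_k,\mu)$, which tends to $K^*$. So the system is solved, and with $\Delta=(d,e)$ it reads

$$K(z_k,\mu)\Delta=-F_\nu(z_k)=-\bigl(\nabla\Phi_\mu(x_k),\,(\mu-\nu)\lambda_k\bigr)=O(\mu).$$

Hence $\Delta=O(\mu)$. By Theorem 2, both $z_k$ and $(y,w):=z_k+\Delta$ lie within $O(\mu)$ of $z^*$. Now (14) and (16) give

$$F_\nu(y,w)=\bigl(M-K(z_k,\mu)\bigr)\Delta=O(\mu^2).\tag{17}$$

*2. The function near $y$.* Let $x$ range over a ball about $y$ of radius $C\mu^2$, for any fixed $C$. The following estimates are uniform in $x$. The second block of (17) gives $c_A(x)=c_A(y)+O(\mu^2)=\nu w+O(\mu^2)$, so

$$(x,\,c_A(x)/\nu)=z^*+O(\rho).\tag{18}$$

By A3, $(x,\nu)$ is therefore identified for large $k$, and (15) applies. Put $g=\nabla\Phi_\nu(y)$ and $H=\nabla^2\Phi_\nu(y)$. The first block of $F_\nu$ vanishes at $z^*$, so $g=O(\rho)$. Thus $\|g\|\le\tau$ eventually, which proves (a).

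In the formula for the Hessian in (15), the first term is $G(z^*)+O(\rho)$ by (16) and (18). In the second term, $J(x)=J(y)+O(\mu^2)$. Hence, throughout the ball,

$$\nabla^2\Phi_\nu(x)=H+O(\rho).\tag{19}$$

*3. The Newton step.* Put $\bar\lambda=c_A(y)/\nu$. By (15) and (18), $\bar K=\bar K(y,\nu)$ tends to $K^*$, so it satisfies the second-order condition. System (8) reads $\bar K(p,r)=-F_\nu(y,\bar\lambda)$. Since $F_\nu$ is affine in the multiplier, $F_\nu(y,\bar\lambda)=F_\nu(y,w)+\bar K(0,\bar\lambda-w)$. Therefore

$$\bar K\begin{pmatrix}p\\ r+\bar\lambda-w\end{pmatrix}=-F_\nu(y,w)=O(\mu^2),$$

and so $p=O(\mu^2)$. Thus (19) holds on the segment $[y,y+p]$. Eliminating $r$ from (8) gives $Hp=-g$, and integration of (19) yields

$$\nabla\Phi_\nu(y+\alpha p)=(1-\alpha)g+O(\rho\|p\|)\qquad\text{uniformly for }0\le\alpha\le1.\tag{20}$$

At $\alpha=1$ the right-hand side is $O(\rho\mu^2)$, and $\rho\mu^2=\mu^4/\nu=\rho^2\nu$. This proves (c).

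*4. The descent and line search tests.* The matrix $H$ is the Schur complement of $-\nu I$ in $\bar K$. Thus $\bar K$ is congruent to $\operatorname{diag}(H,-\nu I)$, and $H$ is positive definite by Sylvester's law of inertia. Also $H^{-1}$ is the leading block of $\bar K^{-1}$, and so is bounded. With $q=p^THp=-g^Tp$ we obtain

$$\|p\|^2\le\|H^{-1}\|\,q=O(q),\qquad \|g\|^2\le\|H\|\,q=O(q/\nu).$$

Hence $\epsilon\nu\|g\|\|p\|=O(\sqrt\nu)\,q\le q$ for large $k$, which is (7). Multiplying (20) by $p^T$ gives

$$\nabla\Phi_\nu(y+\alpha p)^Tp=-\bigl(1-\alpha+O(\rho)\bigr)q.$$

At $\alpha=1$ this gives (10), since $\beta_2>0$. Integrating over $[0,1]$ gives $\Phi_\nu(y+p)-\Phi_\nu(y)=-(\tfrac12+O(\rho))q$, and (9) follows since $\beta_1<\tfrac12$. This proves (b).

The inner iteration therefore stops at $y$ or at $y+p$, and both points lie within $O(\mu)$ of $x_k$. □

**Corollary 1.** *Under A1–A7 the entire sequence $\{x_k\}$ converges to a KKT point $x^*$, and $x_k=x^*+O(\mu_k)$. For large $k$, passing from $x_k$ to $x_{k+1}$ requires the solution of at most two linear systems. Furthermore:*

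(a) *Q-linear convergence of $\{\mu_k\}$ implies R-linear convergence of $\{x_k\}$;*

(b) *Q-superlinear convergence of $\{\mu_k\}$ implies R-superlinear convergence of $\{x_k\}$.*

**Proof.** By A6, $\sum\mu_k<\infty$. Theorem 3 then gives $\sum\|x_{k+1}-x_k\|<\infty$, so the sequence converges. It also gives the count of linear systems. Theorems 1 and 2 now apply to the entire sequence. They bound $\|x_k-x^*\|$ by a constant multiple of $\mu_k$, which gives (a) and (b) by the definition of R-convergence. □

## 4. Comparison with the original statements

Table 1 shows where each result of PH is recovered.

**Table 1.** Correspondence of results

| Result of PH | Content | Here |
|---|---|---|
| Theorem 1 | KKT property and multipliers | Theorem 1 and the comment after it |
| Theorem 2 | $O(\mu_k)$ error estimates | Theorem 2 |
| Theorem 3 | Gradients at the two candidate starting points | Discussed below |
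| Theorem 4 | The extrapolated point is accepted | Theorem 3(a) |
| Theorem 5, Corollary 1 | The full Newton step is accepted | Theorem 3(b) |
| Theorem 6 | At most one inner step | Theorem 3(c) |
| Corollary 2 | R-linear and R-superlinear rates | Corollary 1 |

Theorem 3 of PH is an intermediate result, stated under A1–A6, and consists of two estimates. We use the notation of the proof above.

One estimate is $\nabla\Phi_\nu(y)=O(\rho)$ along $\mathcal K$. We obtained it in part 2 of the proof, and it remains true without A7. Part 1 does not use A7, so $y\to x^*$, and then $\nabla\Phi_\nu(y)$ is bounded by (3). If $\|\nabla\Phi_\nu(y)\|/\rho$ tended to infinity along a subsequence, $\rho$ would therefore tend to zero along it, and part 2 would give a contradiction.

The other estimate says that the gradient at $x_k$, for the new threshold $\nu$, has exact order $\mu/\nu$. Our proof does not need it, because $\tau>0$ already settles (12). It also requires a correction. For $m=n=1$, $c_1(x)=x$ and starting point $0$, all the assumptions hold for suitable $\{\mu_k\}$, yet every such gradient is zero. If the active set is held fixed at $A$, as in the calculation of PH, the quantity in question is

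$$\nabla h(x_k)+J(x_k)^Tc_A(x_k)/\nu=\nabla\Phi_\mu(x_k)+(\mu/\nu-1)J(x_k)^T\lambda_k.$$

By (6), A6 and Theorem 1, it has exact order $\mu/\nu$ precisely when $\lambda^*\ne0$. Theorem 3 and Corollary 1 above hold whether or not $\lambda^*$ vanishes.
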